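# Rate-optimal fixed and sequential designs for nonparametric regression with diffusion errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of $n$ time points for estimating a regression function of Hölder smoothness $\beta\ge1$ from one trajectory with Markovian errors. The error is a scalar diffusion, and there is no additional measurement noise. Its diffusion coefficient $\sigma$ is positive and analytic, and $\sigma'$ has finitely many zeros, of maximal order $k\ge1$. An example is the Student process with exponential covariance kernel.

For known $\sigma$ we determine the exact order, in probability, of the minimax integrated squared error optimized over designs. For fixed designs it is $n^{-(4\beta+1)/(4\beta+2k+2)}$. For sequential designs it is $n^{-2\beta/(2\beta+1)}$ if $k=1$ and $n^{-(4\beta+1)/(4\beta+2k+1)}$ if $k\ge2$. Thus every fixed design loses a power of $n$. The sequential rate is attained by a design that only moves forward in time. If nothing but $k$ is known about the error, the regression function can be estimated up to an additive constant at the same rates, apart from a factor $n^\delta$ with arbitrary $\delta>0$.

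## 1 Introduction

Consider the nonparametric regression model
$$Y_{t_i}=f(t_i)+\varepsilon_{t_i},\qquad i=1,\dots,n,\tag{1.1}$$
where the experimenter chooses the points $t_i\in[0,1]$. For independent errors the role of this choice is well understood. A good design improves the constant in the risk [see Müller (1984) or Efromovich (2008)]. On a Hölder class with Gaussian errors, however, not even a sequential design improves the rate $n^{-2\beta/(2\beta+1)}$ of equidistant points [see Castro et al. (2005)].

For correlated errors most of the theory concerns parametric models and linear estimators [see Sacks and Ylvisaker (1966) and Dette et al. (2013, 2017), among others]. The nonparametric design problem for a single trajectory was studied by Dette, Schorning and Konstantinou (2018). For Gaussian Markovian errors they found the best linear oracle estimator based on the whole trajectory, and they constructed designs for approximating it. In their simulations the gain from a good design has almost disappeared at $n=7$. For Gaussian errors some saturation is unavoidable, because adding a smooth bump to the error produces an equivalent law. Asymptotic theories therefore assume replicated curves or a vanishing noise level [see Hart and Wehrly (1986), Benelmadani et al. (2018) and Dette and Kroll (2021)].

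In this paper we solve the design problem, at the level of rates, when all estimators are admitted and the Markovian error is a non-Gaussian diffusion. The local variance of the data reveals $\sigma(\varepsilon_t)$ and so carries information about the error itself. This information vanishes whenever the error passes through a zero of $\sigma'$, and every even $\sigma$ has such a zero. The passage times form a random set of dimension $1/2$, which a fixed design cannot anticipate.

For analytic $\sigma$ with a finite, nonempty set of critical points, we show that the neighbourhood of these times determines the optimal rate for fixed designs. We also find the optimal rate for sequential designs, which is always faster by a power of $n$. Both rates are exact when $\sigma$ is known. Their exponents are unchanged when only the maximal order $k$ of the zeros is known and $f$ is estimated up to a constant.

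Several of the ideas have precedents.

- Estimating a diffusion coefficient from local quadratic variation is classical [see Florens-Zmirou (1993)]. Genon-Catalot and Jacod (1994) optimized random sampling schemes for a parameter of this coefficient.
- Slow rates caused by deterministic zeros of a design density are studied by Antoniadis et al. (2014).
- In numerical analysis, refining the time grid near a critical level improves the approximation rate for equations with discontinuous drift [see Yaroslavtseva (2022) and Müller-Gronbach and Yaroslavtseva (2023)].

For prediction with a known mean, by contrast, linear methods remain asymptotically optimal for many non-Gaussian fields [see Bevilacqua and Araya (2026)].

Section 2 introduces the design problem, and Section 3 states the optimal rates. The designs and estimators are constructed in Section 4. Section 5 gives examples, and all proofs are in Section 6.

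## 2 Optimal designs for regression with diffusion errors

We consider model (1.1), where $\{\varepsilon_t:t\in[0,1]\}$ is a non-exploding solution of
$$d\varepsilon_t=b(t,\varepsilon_t)\,dt+\sigma(\varepsilon_t)\,dB_t .\tag{2.1}$$
Here $B$ is a Brownian motion, $b$ is measurable and locally bounded, and the law of $\varepsilon_0$ is arbitrary.

**Assumption (A).** The function $\sigma$ is positive and real analytic on $\mathbb R$, and the set $\mathcal Z$ of zeros of $\sigma'$ is finite and nonempty.

Let $k_z$ be the order of the zero $z$ of $\sigma'$, and put
$$k=\max_{z\in\mathcal Z}k_z,\qquad \psi=\log\sigma^2 .$$

Fix $\beta\ge1$ and $L>0$, and let $p$ be the largest integer smaller than $\beta$. The Hölder class $\mathcal F$ consists of the functions on $[0,1]$ with $|f^{(j)}|\le L$ for $0\le j\le p$ and $|f^{(p)}(s)-f^{(p)}(t)|\le L|s-t|^{\beta-p}$.

All designs have at most $n$ points and may use independent randomization. We distinguish three classes.

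- A design is *fixed* if its points are independent of the data.
- It is *sequential* if each point may depend on all earlier observations.
- It is *chronological* if it is sequential and $t_1<t_2<\cdots$. This is the relevant restriction when $t$ represents time.

Since we impose no moment conditions, we measure accuracy by quantiles of the integrated squared error. For a class $\mathcal D$ of designs and $\alpha\in(0,1)$ define
$$R_n^{\mathcal D}(\alpha)=\inf\Big\{r:\ \sup_{f\in\mathcal F}P\big(\|\hat f-f\|_2^2>r\big)\le\alpha\ \text{ for some design in }\mathcal D\text{ and some }\hat f\Big\}.$$
By Parseval's identity, this is also the problem of estimating all Fourier coefficients of $f$ in any orthonormal basis.

## 3 Optimal rates of convergence

For integers $\kappa\ge2$ put
$$r_n(\kappa)=\begin{cases}n^{-2\beta/(2\beta+1)},&\kappa=2,\\ n^{-(4\beta+1)/(4\beta+1+\kappa)},&\kappa\ge3.\end{cases}$$
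Each of these rates is slower than the preceding one by a power of $n$.

**Theorem 3.1.** *Let $\beta\ge1$, and let the error process (2.1) have a known law satisfying (A). There is $\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0)$,*
$$R_n^{\rm fixed}(\alpha)\asymp r_n(2k+1),\qquad R_n^{\rm sequential}(\alpha)\asymp R_n^{\rm chronological}(\alpha)\asymp r_n(2k).$$
*The upper bounds hold for every $\alpha\in(0,1)$. The lower bounds also hold for the smaller loss $\min_{c\in\mathbb R}\|\hat f-f-c\|_2^2$.*

If the error law is unknown, the pairs $(f,\varepsilon)$ and $(f+c,\varepsilon-c)$ cannot be distinguished. The next result shows that, at the level of exponents, nothing else is lost.

**Theorem 3.2.** *Let $\beta\ge1$, $k\ge1$ and $\delta>0$. There are a fixed design, a chronological design and corresponding estimators, depending only on $n,\beta,L,k,\delta$, with the following property. For every error process (2.1) satisfying (A) with maximal order $k$,*
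$$\sup_{f\in\mathcal F}P\Big(\min_{c\in\mathbb R}\|\hat f-f-c\|_2^2>n^\delta r_n(\kappa)\Big)\longrightarrow0,$$
*where $\kappa=2k+1$ for the fixed design and $\kappa=2k$ for the chronological design.*

In the classical theory, asymptotically optimal designs are described by densities. For $k\ge2$ they must instead accumulate at a level set of the error, which has Lebesgue measure zero.

**Corollary 3.1.** *In the setting of Theorem 3.1 let $k\ge2$, and let $z$ be a zero of order $k$.*

*(a) For every $\delta>0$, the chronological design of Section 4.2 has only $o_P(n)$ points $t_i$ with $\operatorname{dist}(\varepsilon_{t_i},\mathcal Z)>\delta$.*

*(b) Suppose that a sequence of sequential designs attains the rate $r_n(2k)$ at a level $\alpha<\alpha_0$. Then there is $c>0$ such that, for every $\delta>0$,*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}\ \frac1n\,\mathbb E\,\#\{i:|\varepsilon_{t_i}-z|\le\delta\}\ge c .$$

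**Remark 3.1.**

1. The lower bounds imply the same bounds for the mean integrated squared error. The upper bounds are proved in probability only, and we do not determine sharp constants.
2. The restriction $\alpha<\alpha_0$ reflects the fact that the error need not visit a zero of order $k$.
3. As in Dette et al. (2018), there is no additional measurement noise. Our designs rely on this, because they contain very closely spaced points.

## 4 Efficient estimation from one trajectory

### 4.1 Local variances

Let $\Delta=n^{-4}$. A *cluster* of size $m\le n$ at the site $s$ consists of the points $s,s+\Delta,\dots,s+m\Delta$. It yields the statistic
$$V_s=\log\Big\{\frac1{m\Delta}\sum_{j=1}^m\big(Y_{s+j\Delta}-Y_{s+(j-1)\Delta}\big)^2\Big\},$$
which estimates $\psi(\varepsilon_s)=\psi(Y_s-f(s))$ with an error of order $m^{-1/2}$.

Suppose that $\varepsilon_s$ has distance $x$ from a zero of order $k$. The resulting error in $f(s)$ is then of order $m^{-1/2}x^{-k}$. This matches the interpolation error $H^\beta$ on an interval of length $H$ if $m=x^{-2k}H^{-2\beta}$. The designs below use this balance at every distance $x$.

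### 4.2 The designs

Let $\kappa=2k+1$ for the fixed design and $\kappa=2k$ for the chronological design, and put $\gamma=\min(\kappa,3)/(4\beta+1)$. For a negative power of two $H_0$ define
$$H_l=2^lH_0,\qquad x_l=2^{-l/\gamma},\qquad m_l=\lceil x_l^{-2k}H_l^{-2\beta}\rceil,\qquad l=0,\dots,l^*,$$
where $l^*$ is the largest $l$ with $H_l\le x_l^2$. The number of observations and the loss will be governed by
$$\Lambda=\sum_{l=0}^{l^*}x_l^{1-\kappa}H_l^{-2\beta-1},\qquad \mathcal R=\sum_{l=0}^{l^*}x_lH_l^{2\beta}.$$

Since $H_l=H_0x_l^{-\gamma}$, the terms of these sums are proportional to $x_l^{1-\kappa+(2\beta+1)\gamma}$ and $x_l^{1-2\beta\gamma}$, respectively.

- For $\kappa=2$ both exponents are positive, so $\Lambda\asymp H_0^{-2\beta-1}$ and $\mathcal R\asymp H_0^{2\beta}$.
- For $\kappa\ge3$ both are negative. As $H_{l^*}\asymp x_{l^*}^2$, we get $\Lambda\asymp x_{l^*}^{-(4\beta+1+\kappa)}$ and $\mathcal R\asymp x_{l^*}^{4\beta+1}$.

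We take the smallest $H_0$ with $\Lambda\le c_0n$, where $c_0>0$ is a small tuning constant. In both cases
$$\mathcal R\asymp r_{c_0n}(\kappa).\tag{4.1}$$

A *window* of level $l$ is a dyadic interval $I=[a,a+H_l)\subset[0,1)$. Its *sites* are $a+iH_l/S$, $i=0,\dots,S-1$, where $S$ is a large constant. Observing $I$ means taking a cluster of size $m_I=m_l$ at each site $s$. We denote the resulting statistics by $V_{I,s}$, and call $I$ *flat* if
$$\max_sV_{I,s}-\min_sV_{I,s}\le x_l^kH_l^{1/2}.\tag{4.2}$$
For $l\ge1$ and $a>0$, the *predecessor* of $I$ is the window $I^-=[a-H_{l-1},a)$ of level $l-1$.

**Selection rule.** All windows of level $0$ and all windows starting at $0$ are selected. Any other window is selected if and only if its predecessor is selected and flat.

The **chronological design** observes the selected windows, and stops if $n$ observations have been used. The decision about a window uses only data from before its left endpoint.

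The **fixed design** observes all windows. It has at most $3S\Lambda\le n$ points if $c_0\le1/(3S)$.

### 4.3 The estimate for a known diffusion coefficient

For either design, let $\hat f$ minimize
$$\sum_{I\text{ selected}}|I|^{2\beta+1}\sum_{s\text{ site of }I}\Big(m_I^{1/2}\big\{V_{I,s}-\psi(Y_s-\tilde f(s))\big\}\Big)^8\tag{4.3}$$
over $\tilde f\in\mathcal F$. The high power penalizes fits that put the error on the wrong side of an extremum of $\sigma$.

### 4.4 The estimate for an unknown diffusion coefficient

Fix a small $\eta>0$ and take $c_0=1/\log n$. Let $h$ be the smallest negative power of two with $h^{-2\beta-1}\le c_0n$, so that $h\le H_0$. To either design we add clusters of size $\lceil h^{-2\beta}\rceil$ at the *calibration sites* $0,h,\dots,1-h$. They use at most $3c_0n$ points.

Let $\tau\asymp n^{-\eta}$ and $\rho\asymp n^{\eta^2}$ be powers of two. Dyadic intervals of length $\tau$ are called *blocks*, and those of length $\rho^3\tau$ are called *runs*.

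Split the calibration sites of a block $B$ into consecutive groups of $p+2$, ignoring any remainder. Let $\nabla_j$ be the difference of order $p+1$ on the $j$th group. Choose a polynomial $\hat\chi_B$ of degree at most $\lceil2/\eta^2\rceil$ that minimizes
$$\sum_j\big(\nabla_jY-\nabla_j\chi(V)\big)^2 .$$
This is the differencing device of partially linear regression [see Yatchew (1997)]. It estimates a local inverse of $\psi$ up to a constant.

Finally, choose $\hat f\in\mathcal F$ and a function $\hat\psi$, with derivatives up to order $D=\lceil3/\eta\rceil$ bounded by $\log n$, such that the following conditions hold.

- **(C1)** At every calibration site and every site of a selected window, $|V-\hat\psi(Y_s-\hat f(s))|\le m^{-1/2}\log n$. Here $V$ and $m$ belong to the cluster in question.
- **(C2)** In every run, at least two thirds of the blocks $B$ have the property that $Y_s-\hat f(s)-\hat\chi_B(V_s)$ oscillates by at most $n^{C_1\eta}h^\beta$ over their calibration sites.

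The constant $C_1=C_1(\beta,k)$ comes from Lemma 6.3. If no such pair exists, put $\hat f=0$.

## 5 Examples

### 5.1 The exponential kernel

For $\lambda>0$ and $\nu>2$, the stationary solution of
$$d\varepsilon_t=-\lambda\varepsilon_t\,dt+\Big\{\frac{2\lambda(\nu-2+\varepsilon_t^2)}{\nu-1}\Big\}^{1/2}dB_t$$
has standardized Student marginals and covariance kernel $e^{-\lambda|s-t|}$ [see Bibby et al. (2005)]. This is the kernel in Section 5.1 of Dette et al. (2018), whose Gaussian model corresponds to $\nu=\infty$.

The mean integrated squared error of a linear estimator depends on the error only through the kernel. For twice differentiable $f\neq0$ it is therefore at least the positive oracle risk in their Corollary 3.1, for every $\nu$ and every fixed design.

For finite $\nu$, Assumption (A) holds with $k=1$. If $\beta=2$, the optimal rate over all estimators is $n^{-3/4}$ for fixed designs and $n^{-4/5}$ for chronological designs.

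### 5.2 Transformed Brownian motion

Let $\varepsilon_t=Q(B_t)$, where $Q$ is an analytic bijection of $\mathbb R$ with $Q'>0$. Then $\sigma'\circ Q=Q''/Q'$. Hence (A) holds if $Q''$ has a finite, nonempty set of zeros. The number $k$ measures how closely the normal quantile plot of the error touches a straight line.

For $Q(x)=x+x^5$ we have $k=3$. With $\beta=2$, the optimal rates are $n^{-9/16}$ for fixed designs and $n^{-3/5}$ for chronological designs. By Corollary 3.1, the chronological design concentrates near the zero set of the Brownian motion.

## References

Antoniadis, A., Pensky, M. and Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM Probab. Stat.* 18.

Benelmadani, D., Benhenni, K. and Louhichi, S. (2018). Trapezoidal rule and sampling designs for the nonparametric estimation of the regression function in models with correlated errors. arXiv:1806.04896.

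Bevilacqua, M. and Araya, H. (2026). Kriging beyond Gaussianity: fixed-domain asymptotic optimality. arXiv:2610.24115.

Bibby, B. M., Skovgaard, I. M. and Sørensen, M. (2005). Diffusion-type models with given marginal distribution and autocorrelation function. *Bernoulli* 11.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Castro, R., Willett, R. and Nowak, R. (2005). Faster rates in regression via active learning. *Adv. Neural Inf. Process. Syst.* 18.

Dette, H., Konstantinou, M. and Zhigljavsky, A. (2017). A new approach to optimal designs for correlated observations. *Ann. Statist.* 45.

Dette, H. and Kroll, M. (2021). Asymptotic equivalence for nonparametric regression with dependent errors: Gauss–Markov processes. arXiv:2104.09485.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2013). Optimal design for linear models with correlated observations. *Ann. Statist.* 41.

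Dette, H., Schorning, K. and Konstantinou, M. (2018). Optimal designs for series estimation in nonparametric regression with correlated data. arXiv:1812.05553.

Efromovich, S. (2008). Optimal sequential design in a controlled non-parametric regression. *Scand. J. Statist.* 35.

Florens-Zmirou, D. (1993). On estimating the diffusion coefficient from discrete observations. *J. Appl. Probab.* 30.

Genon-Catalot, V. and Jacod, J. (1994). Estimation of the diffusion coefficient for diffusion processes: random sampling. *Scand. J. Statist.* 21.

Hart, J. D. and Wehrly, T. E. (1986). Kernel regression estimation using repeated measurements data. *J. Amer. Statist. Assoc.* 81.

Müller, H.-G. (1984). Optimal designs for nonparametric kernel regression. *Statist. Probab. Lett.* 2.

Müller-Gronbach, T. and Yaroslavtseva, L. (2023). Sharp lower error bounds for strong approximation of SDEs with discontinuous drift coefficient by coupling of noise. *Ann. Appl. Probab.* 33.

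Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. *Ann. Math. Statist.* 37.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Yaroslavtseva, L. (2022). An adaptive strong order 1 method for SDEs with discontinuous drift coefficient. *J. Math. Anal. Appl.* 513.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Econom. Lett.* 57.

## 6 Technical details

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line and do not depend on $n$, $f$ or $c_0$. We write $\operatorname{osc}$ for maximum minus minimum.

**Reduction to Brownian motion.** Fix $A$ so large that $\mathcal Z\subset(1-A,A-1)$ and $P(|\varepsilon_0|<A-1)>0$. Let $\mathcal A=\{\sup_t|\varepsilon_t|<A\}$.

Choose a smooth positive $\bar\sigma$ that equals $\sigma$ on $[-A-1,A+1]$ and is constant outside a compact set. Put $F(y)=\int_0^ydx/\bar\sigma(x)$ and $G=F^{-1}$. Both maps are Lipschitz.

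Let $T$ be the exit time of $\varepsilon$ from $(-A,A)$. By Itô's formula,
$$W_t=F(\varepsilon_{t\wedge T})+B_t-B_{t\wedge T}$$
is a Brownian motion with bounded drift. Girsanov's theorem gives a measure $P_0$, equivalent to $P$, under which $W$ is a Brownian motion started at $F(\varepsilon_0)$. Moreover, $\mathcal A=\{\sup_t|G(W_t)|<A\}$, and $\varepsilon=G(W)$ on this event.

Events of sufficiently small probability under either measure have small probability under the other. It therefore suffices to prove the upper bounds under $P_0$ on $\mathcal A$, for every large $A$. For the lower bounds it suffices to show that the loss is large on a subset of $\mathcal A$ whose $P_0$-probability is bounded away from zero. From now on we write $\varepsilon=G(W)$.

### Proof of the lower bounds in Theorem 3.1

We use Assouad's method [see Tsybakov (2009)]. Let $\varphi\ne0$ be smooth, with compact support in $(0,1)$ and $\int\varphi=0$. For $1/h\in\mathbb N$ and $\omega\in\{0,1\}^{1/h}$ put
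$$f_\omega=\sum_j\omega_jg_j,\qquad g_j(t)=\theta h^\beta\varphi(t/h-j).$$
These functions belong to $\mathcal F$ if $\theta>0$ is small.

Let $\omega$ be uniformly distributed and independent of $W$. The values $W_{jh}=F(Y_{jh})$ do not depend on $\omega$, and we reveal them before sampling starts. Given their $\sigma$-field $\mathcal G$, the pieces of $W$ between them are independent Brownian bridges.

*Step 1: the relevant intervals.* Let $z$ be a zero of order $k$ and let $\Gamma\ge1$. We treat three cases together.

| case | designs | $k'$ | $\nu$ | $\bar n$ | order of $h$ |
|---|---|---|---|---|---|
| (i) | sequential | $0$ | $h^{-1}$ | $\Gamma nh$ | $n^{-1/(2\beta+1)}$ |
| (ii) | sequential | $k$ | $h^{-1/2}$ | $\Gamma nh^{1/2}$ | $n^{-1/(2\beta+k+1/2)}$ |
| (iii) | fixed | $k$ | $h^{-1/2}$ | $\Gamma nh$ | $n^{-1/(2\beta+k+1)}$ |

In each case $h^{2\beta+k'}\bar n\asymp\Gamma$.

Let $\mathcal J$ be the set of $j$ with $jh\in[1/4,3/4]$ and $|W_{(j+1)h}-W_{jh}|\le\sqrt h$. In cases (ii) and (iii) we also require $|W_{jh}-F(z)|\le\sqrt h$. Put $\mathcal J=\emptyset$ if $\max_j|\varepsilon_{jh}|>A-1/2$. Let $n_j$ be the number of design points in $(jh,(j+1)h)$. Then
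$$\mathbb E_0|\mathcal J|\ge c\nu,\qquad \mathbb E_0|\mathcal J|^2\le C\nu^2,\qquad \mathbb E_0\#\{j\in\mathcal J:n_j>\bar n\}\le C\nu/\Gamma .\tag{6.1}$$

The first bound holds because Brownian motion killed on leaving an interval has a positive continuous transition density. The second is trivial in case (i). In the other cases it follows from
$$P_0(j\in\mathcal J)\le C\sqrt h,\qquad P_0(i,j\in\mathcal J)\le C\sqrt h\,|j-i|^{-1/2}\quad(i\neq j).$$
For the third, at most $n/\bar n$ indices satisfy $n_j>\bar n$, which settles cases (i) and (ii). In case (iii) these indices are independent of $W$, and each belongs to $\mathcal J$ with probability at most $C\sqrt h$.

*Step 2: the information in one interval.* Condition on $\mathcal G$, fix $j\in\mathcal J$, and fix $\omega_i$ for $i\ne j$. Stop the experiment as soon as it requests more than $\bar n$ points in the $j$th interval.

On this interval put $X_t=F(Y_t)$ and $U_t(x)=F(G(x)-g_j(t))-x$. If $\omega_j=0$, then $X$ is a Brownian bridge. If $\omega_j=1$, then $X_t+U_t(X_t)$ is a bridge with the same endpoints.

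We have $1+U_t'(x)=\bar\sigma(G(x))/\bar\sigma(G(x)-g_j(t))$ and $|\bar\sigma'(y)|\le C\min(1,|y-z|^k)$. Therefore
$$|\partial_tU_t(x)|\le C\theta h^{\beta-1},\qquad |U_t'(x)|\le C\theta h^\beta\min\{1,(|x-F(z)|+h^\beta)^{k}\}.\tag{6.2}$$

Suppose a new point $t$ is requested between the nearest known points $t_-<t<t_+$. Let $\bar X$ and $\bar U$ be the linear interpolations at $t$ of $X_{t_\pm}$ and $U_{t_\pm}(X_{t_\pm})$. Put
$$v=\frac{(t-t_-)(t_+-t)}{t_+-t_-},\qquad d=U_t(X_t)-\bar U .$$
Under $\omega_j=0$ the conditional law of $X_t$ is $N(\bar X,v)$. The conditional log-likelihood ratio against $\omega_j=1$ is
$$\frac{d^2}{2v}+\frac{d\,(X_t-\bar X)}v-\log(1+U_t'(X_t)).$$
By Gaussian integration by parts, the middle term has the same conditional expectation as $U_t'(X_t)$. The conditional Kullback–Leibler divergence is thus at most the conditional expectation of $d^2/(2v)+U_t'(X_t)^2$. Points in other intervals contribute nothing.

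For a function $Z$ on the known points of the interval, let $\mathcal E(Z)$ be the sum of its squared increments, each divided by the corresponding time increment. Inserting $t$ increases $\mathcal E(Z)$ by $(Z_t-\bar Z)^2/v$. This has two consequences.

- Since $U$ vanishes at the endpoints, the terms $d^2/v$ add up to the final value of $\mathcal E(U_\cdot(X_\cdot))$.
- Under $\omega_j=0$, the final value of $\mathcal E(X)$ is at most $1$ plus a sum of $\lfloor\bar n\rfloor$ independent $\chi_1^2$ variables.

With suprema taken over the interval and the range of the bridge,
$$\mathcal E(U_\cdot(X_\cdot))\le2h\sup|\partial_tU|^2+2\sup|U'|^2\,\mathcal E(X).$$
In cases (ii) and (iii), all conditional moments of $\sup_t|X_t-F(z)|/\sqrt h$ are bounded. Hence (6.2) and the Cauchy–Schwarz inequality bound the divergence of the stopped experiment by
$$C\theta^2\{h^{2\beta-1}+h^{2\beta+k'}(1+\bar n)\}\le C\theta^2\Gamma .$$

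*Step 3: conclusion.* Let $\hat\omega_j$ be the indicator of $\langle\hat f,g_j\rangle>\|g_j\|_2^2/2$. The event $\{\hat\omega_j=0,\ n_j\le\bar n\}$ is determined by the stopped experiment. Pinsker's inequality gives, for $j\in\mathcal J$,
$$P_0(\hat\omega_j\ne\omega_j\mid\mathcal G)\ge\tfrac12-P_0(n_j>\bar n\mid\mathcal G)-C\theta\sqrt\Gamma .$$

Let $N=\#\{j\in\mathcal J:\hat\omega_j\ne\omega_j\}$. Choose first $\Gamma$ large and then $\theta$ small. By (6.1), $\mathbb E_0N\ge c\nu$ and $\mathbb E_0N^2\le C\nu^2$. The Paley–Zygmund inequality yields $P_0(N\ge c\nu)\ge c$.

The event $\{\mathcal J\ne\emptyset\}\setminus\mathcal A$ has probability exponentially small in $1/h$. The functions $g_j$ are orthogonal to each other and to the constants, so Bessel's inequality gives
$$\min_{c'}\|\hat f-f_\omega-c'\|_2^2\ge ch^{2\beta+1}N .$$

Thus, for some $\omega$, the loss is at least $ch^{2\beta+1}\nu$ on a subset of $\mathcal A$ of probability bounded away from zero. This is of order $r_n(2)$ in case (i), $r_n(2k)$ in case (ii) with $k\ge2$, and $r_n(2k+1)$ in case (iii). ∎

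### Properties of the designs

For a cluster of size $m$ at $s$ put
$$\zeta_s=(m\Delta)^{-1}\sum_{j=1}^m(W_{s+j\Delta}-W_{s+(j-1)\Delta})^2-1 .$$
All moments of $\sqrt m\,\zeta_s$ are bounded uniformly in $m$.

Let $M=p+k+3$. For a window $J$, let $\operatorname{sep}(J)$ be the largest $u$ such that $M$ of the values $W_s/\sqrt{|J|}$ at its sites have mutual distances at least $u$.

To bound its lower tail, go through these values in time order and keep each value at distance at least $u$ from those already kept. If $\operatorname{sep}(J)<u$, at least $S-M+1$ values lie within $u$ of an earlier one. Each such event has conditional probability at most $Cu$. Hence
$$P_0(\operatorname{sep}(J)<u)\le Cu^{S-M+1}.\tag{6.3}$$

Let $I=[a,a+H)$ have level $l$, and put $I^*=[(a-3H)_+,a+H]$. If $l<l^*$, let $I'$ be the window of level $l+1$ containing $I$. If $I'$ does not start at $0$, define its chain of predecessors by $I_l=(I')^-$ and $I_{j-1}=I_j^-$. All of them lie in $I^*$. Omitting undefined terms, set
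$$\Theta_I=1+\frac{\operatorname{osc}_{I^*}W}{\sqrt H}+\frac1{\operatorname{sep}(I)}+\frac1{\operatorname{sep}(I^-)}+\sqrt{m_I}\max_{s\text{ site of }I}|\zeta_s|+\sum_{j=0}^l\Big(\frac{x_l}{x_j}\Big)^k\frac{\operatorname{osc}_{I_j}W}{\sqrt{H_j}} .$$
This variable depends only on the increments of $W$ on $I^*$. By (6.3) and the geometric decay of the weights, any prescribed moment of $\Theta_I$ is uniformly bounded once $S$ is large.

We write $X\preceq Y$, or $Y\succeq X$, if $X\le C\Theta_I^{C'}Y$ with an exponent $C'$ depending only on $\beta$ and $k$. In particular, $C'$ does not depend on $S$.

We choose $\eta>0$ small in terms of $\beta$ and $k$, and then $S$ large. Note that $H_{l^*}$ is bounded by a fixed negative power of $n$. Let $\Omega_n$ be the subset of $\mathcal A$ on which the following hold:

- $\Theta_I\le n^\eta$ for all windows;
- $|\zeta_s|\le\frac13m^{-1/2}\log n$ for all possible clusters of the designs;
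- $W$ oscillates by at most $1/n$ on intervals of length $n^{-3}$.

This event does not depend on $f$, and union bounds give $P_0(\mathcal A\setminus\Omega_n)\to0$.

On $\Omega_n$, an increment of $Y$ within a cluster equals $\sigma(\varepsilon_s)(1+O(1/n))$ times the increment of $W$, plus $O(\Delta)$. The triangle inequality in $\mathbb R^m$ gives
$$V_s=\psi(\varepsilon_s)+\log(1+\zeta_s)+O(1/n),\qquad |V_s-\psi(\varepsilon_s)|\le m^{-1/2}\log n .\tag{6.4}$$
For $m=m_l$, the last bound is less than a quarter of the threshold in (4.2).

Finally, let $z=z_I$ be a point of $\mathcal Z$ nearest to $\varepsilon_a$, and put
$$d_I=|\varepsilon_a-z|+\sqrt H,\qquad w_I=d_I^{k_z}.$$
There are a constant $\delta_0>0$ and fixed compact intervals $U_z\subset[-A-1,A+1]$, with $U_z\cap\mathcal Z=\{z\}$, having the following property. On $\Omega_n$, the interval $U_{z_I}$ contains the $\delta_0$-neighbourhood of $\{\varepsilon_t:t\in I^*\}$. On $U_z$ we have $|\psi'(y)|\asymp|y-z|^{k_z}$.

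A selected window is *maximal* if no larger selected window contains it. The maximal windows partition $[0,1)$. We analyse the selection rule without stopping it at $n$ observations.

**Lemma 6.1.** *On $\Omega_n$ the following hold for every window $I=[a,a+H)$ of level $l$.*

*(a) For $t\in I^*$ we have $|\varepsilon_t-z|\preceq d_I$ and $|\psi'(\varepsilon_t)|\preceq w_I$. Each of $I$ and $I^-$ (if defined) has $M-1$ sites, called good, at which the values of $\varepsilon$ are $c\sqrt H/\Theta_I$-separated and satisfy $|\varepsilon_s-z|\succeq d_I$.*

*(b) If $I$ is selected, $l\ge1$ and $a>0$, then $w_I\preceq x_l^k$ and $d_I\preceq x_l$.*

*(c) If $I$ is maximal, then $x_l^k\preceq w_I$.*

*Moreover, for any given $q\ge0$ and sufficiently large $S$,*
$$\mathbb E_0\Big[1_{\Omega_n}\sum_{I\text{ selected, of level }l}\Theta_I^q\Big]\le Cx_l/H_l .\tag{6.5}$$

*Proof.* (a) The first claim follows from $\operatorname{osc}_{I^*}\varepsilon\le C\Theta_I\sqrt H$. All but at most one of the $M$ separated values are at distance at least $c\sqrt H/\Theta_I$ from $z$. For these,
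$$d_I\le|\varepsilon_s-z|+C\Theta_I\sqrt H\le C\Theta_I^2|\varepsilon_s-z| .$$

(b) Two good sites of $I^-$ have their errors on the same side of $z$. Their values of $\psi(\varepsilon)$ therefore differ by an amount $\succeq w_I\sqrt H$. Since $I^-$ is flat, (6.4) bounds this difference by $Cx_l^k\sqrt H$. Hence $w_I\preceq x_l^k$. The second claim follows from $d_I^k\le Cw_I$.

(c) If $l=l^*$, then $x_l\le C\sqrt H\le Cd_I$, which suffices. Otherwise $I'$ is not selected. Let $j$ be the largest index such that $I_j$ is selected. Then $I_j$ is not flat, so (6.4) and (a) give
$$x_j^k\sqrt{H_j}\preceq w_I\operatorname{osc}_{I_j}W .$$
The last term in $\Theta_I$ now yields $x_l^k\preceq w_I$.

Inequality (6.5) is trivial for $l=0$. Let $l\ge1$ and $a\ge4H$. By (b) and $\sqrt H\le x_l$, selection of $I$ implies $\operatorname{dist}(W_{a-3H},F(\mathcal Z))\preceq x_l$. The variable $W_{a-3H}$ is independent of $\Theta_I$ and has density at most $(a-3H)^{-1/2}$. So $I$ contributes at most $Cx_l(a-3H)^{-1/2}$, and these bounds sum to at most $Cx_l/H$. The first four windows contribute at most $C\le Cx_l/H$. ∎

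Taking $q=0$ in (6.5), the expected number of points requested by the chronological design on $\Omega_n$ is at most
$$C\sum_lm_lx_l/H_l\le C\Lambda\le Cc_0n .\tag{6.6}$$
The probability that it exhausts its budget on $\Omega_n$ is therefore at most $Cc_0$.

**Lemma 6.2.** *Let $g$ be a difference of two functions in $\mathcal F$ plus a constant, with $\|g\|_\infty\le\delta_0$. Suppose that, on $\Omega_n$,*
$$|\psi(\varepsilon_s+g(s))-\psi(\varepsilon_s)|\le\lambda w_I$$
*at all sites of a window $I$ of length $H$. Then $\sqrt H\preceq\lambda$ or $\sup_I|g|\preceq H^\beta+\lambda$.*

*Proof.* On $U_z$ we can write $\psi=\psi(z)\pm\phi^{k_z+1}$, where $\phi$ is smooth, $\phi(z)=0$ and $\phi'>0$. For real $u,v$,
$$|u^{k_z+1}-v^{k_z+1}|\ge|u|^{k_z}\min(|u-v|,|u+v|).$$
At every good site, therefore,
$$|g(s)|\preceq\lambda\qquad\text{or}\qquad|\phi(\varepsilon_s)+\phi(\varepsilon_s+g(s))|\preceq\lambda .$$

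The oscillation of $g$ on $I$ is at most $2LH$, which is smaller than the separation of the errors at good sites. Since $\phi$ is increasing, the sums in the second alternative are also $c\sqrt H/\Theta_I$-separated. If that alternative holds at two good sites, then $\sqrt H\preceq\lambda$.

Otherwise $|g(s)|\preceq\lambda$ at $M-2\ge p+1$ sites. On $I$, the function $g$ is within $CH^\beta$ of a polynomial of degree $p$. Lagrange interpolation gives the assertion. ∎

### Proof of the upper bounds in Theorem 3.1

Let $\hat f$ minimize (4.3), and put
$$g=f-\hat f,\qquad T_I=m_I^{1/2}\max_{s\text{ site of }I}|\psi(\varepsilon_s+g(s))-\psi(\varepsilon_s)| .$$
Comparing the criterion at $\hat f$ and at $f$, we obtain from (6.4) and (6.5) that, on $\Omega_n$,
$$\sum_{I\text{ selected}}|I|^{2\beta+1}T_I^8\le C\sum_{I\text{ selected}}|I|^{2\beta+1}\Theta_I^8=O_{P_0}(\mathcal R),\tag{6.7}$$
uniformly in $f$.

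*Step 1: consistency.* At level $0$ we have $(m_0^{-1/2}T_I)^8\le H_0^{2\beta+1}T_I^8$. By (6.7) and uniform continuity,
$$\sup_t|\psi(\varepsilon_t+g(t))-\psi(\varepsilon_t)|\longrightarrow0\tag{6.8}$$
in probability on $\mathcal A$, uniformly in $f$.

We claim that, almost surely, the only Lipschitz function $\tilde g$ with $\psi(\varepsilon+\tilde g)\equiv\psi(\varepsilon)$ is zero. Only finitely many points are mapped to critical values of $\psi$. So the times $t$ at which $\psi(\varepsilon_t)$ is not a critical value are dense. Near such a time, local inversion of $\psi$ gives $\tilde g=u(\varepsilon)$ with $u$ analytic.

If $u$ were not constant, the path $\varepsilon$ would be Lipschitz on some interval, which is impossible. Hence $u$ equals a constant $c'$, and $\psi(\cdot+c')=\psi$ on an interval. By analyticity this holds on $\mathbb R$. Since $\mathcal Z$ is finite and nonempty, $c'=0$. This proves the claim.

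The set $\{\tilde g\in\mathcal F-\mathcal F:\|\tilde g\|_\infty\ge\delta_0\}$ is compact. The infimum of the left side of (6.8) over this set is therefore almost surely positive, and it does not depend on $n$ or $f$. Thus $\|g\|_\infty\le\delta_0$ outside an event whose probability tends to zero uniformly in $f$.

*Step 2: the rate.* Let $I$ be maximal, of length $H$. By Lemma 6.1(c), we may apply Lemma 6.2 with $\lambda\preceq T_IH^\beta$.

In its first alternative, $1\preceq T_I^2H^{2\beta-1}\le T_I^2H^\beta$. Since $g$ is bounded, both alternatives give $\sup_I|g|\preceq H^\beta(1+T_I^2)$. Consequently, for some $q=q(\beta,k)$,
$$\|g\|_2^2\le C\sum_{I\text{ maximal}}|I|^{2\beta+1}(\Theta_I^q+T_I^8)=O_{P_0}(\mathcal R),$$
by (6.5) and (6.7).

Given $\alpha$, choose $A$ large, and then choose $c_0$ so small that the budget is exhausted with sufficiently small probability. The result follows from (4.1). ∎

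### Proof of Corollary 3.1

(a) The windows starting at $0$ use at most $C\sum_lm_l\le C\Lambda\sqrt{H_{l^*}}=o(n)$ points. By Lemma 6.1, any other selected window containing a time with $\operatorname{dist}(\varepsilon_t,\mathcal Z)>\delta$ has $x_l\ge cn^{-C'\eta}$ on $\Omega_n$. For $k\ge2$ the terms of $\Lambda$ grow geometrically, and $x_{l^*}$ has the order of a fixed negative power of $n$. For small $\eta$, these levels therefore contribute $o(n)$ to (6.6).

(b) Let $N_\delta$ be the count in the assertion. Suppose that $\sup_f\mathbb E_0[N_\delta1_{\mathcal A}]\le\vartheta n$ along a subsequence. Repeat case (ii) of the lower bound with $\vartheta n$ in place of $n$ in the definitions of $h$ and $\bar n$. Outside an event of exponentially small probability, $\sum_{j\in\mathcal J}n_j\le N_\delta1_{\mathcal A}$. Hence (6.1) remains valid.

We obtain the lower bound $c\,r_{\vartheta n}(2k)$, with $c$ and $\alpha_0$ independent of $\vartheta$ and $\delta$. For small $\vartheta$ this contradicts the assumption. Since $0\le N_\delta/n\le1$, the equivalence of $P$ and $P_0$ gives the assertion. ∎

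### Proof of Theorem 3.2

From now on $X\preceq Y$ means $X\le n^{C'\eta}Y$ for large $n$, where $C'$ depends only on $\beta$ and $k$. On $\Omega_n$ this is implied by the earlier meaning. It absorbs all constants and powers of $\log n$, even those depending on $\eta$.

We write $\tilde O(Y)$ for a quantity whose absolute value is $\preceq Y$. "With high probability" means outside a subset of $\mathcal A$ whose $P_0$-probability tends to zero uniformly in $f$. By (6.6) with $c_0=1/\log n$, the budget suffices with high probability.

A block $[a,a+\tau)$ is called *regular* if $\operatorname{dist}(\varepsilon_a,\mathcal Z)\ge\rho\sqrt\tau$.

**Lemma 6.3.** *With high probability, at least two thirds of the blocks in every run are regular, and every regular block $B$ satisfies*
$$\operatorname{osc}\{\varepsilon_s-\hat\chi_B(V_s):s\text{ calibration site in }B\}\le n^{C_1\eta}h^\beta,$$
*where $C_1$ depends only on $\beta$ and $k$.*

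*Proof.* Given the past at the start of any block, the expected number of irregular blocks in the rest of its run is at most
$$1+C\sum_{i\le\rho^3}\rho/\sqrt i\le C\rho^{5/2}.$$
Successive conditioning bounds the $q$th moment of their number in a run by $q!(C\rho^{5/2})^q$. Markov's inequality with large $q$ and a union bound prove the first claim.

Write $\ell=\log n$. Standard Gaussian tail and small-ball bounds show that, with high probability,

- $W$ oscillates by at most $\ell\sqrt t$ on all intervals of length $t\ge1/n$;
- $W$ oscillates by at least $\sqrt\tau/\ell$ on every block;
- $\sum_j(\nabla_jW)^2\ge c\tau^2$, where the sum is over the groups in any subinterval of a block of length $\tau^2$.

Fix a regular block, and let $w=\psi'(\varepsilon_a)$, so that $1/|w|\preceq1$. Put
$$Z_t=\frac{\psi(\varepsilon_t)-\psi(\varepsilon_a)}{w\sqrt\tau},\qquad \hat Z_s=\frac{V_s-\psi(\varepsilon_a)}{w\sqrt\tau}.$$
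Polynomials in $V$ are polynomials in $\hat Z$, so we may analyse the regression in this variable.

For $|y-\varepsilon_a|\le\rho\sqrt\tau/2$ we have $\psi'(y)/w\asymp1$ and $|\psi^{(j)}(y)|\le C_j|w|(\rho\sqrt\tau)^{1-j}$ for $j\ge1$. Thus $\varepsilon_t=\chi(Z_t)$ on the block, where $|\chi^{(j)}|\le C_j\sqrt\tau\rho^{1-j}$ on $[-c\rho,c\rho]$. Also $|Z_t|,|\hat Z_s|\le C\ell$. On this range, the Taylor polynomial $\chi_0$ of degree $\lceil2/\eta^2\rceil$ approximates $\chi$ within $1/n$.

Let $s_j$ be the first site of group $j$. By (6.4), the residuals $e_j=\nabla_jY-\nabla_j\chi_0(\hat Z)$ satisfy
$$e_j=\bar e_j+\tilde O(h^{\beta+1/2}),\qquad \bar e_j=\nabla_jf-\frac{\nabla_j\zeta}{\psi'(\varepsilon_{s_j})}=\tilde O(h^\beta).\tag{6.9}$$
For a polynomial $\pi$ of the permitted degree, let $\|\pi'\|$ be the largest absolute coefficient of $\pi'$. Since $\beta\ge1$, Taylor expansion gives
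$$\nabla_j\pi(\hat Z)=\pi'(Z_{s_j})\mu_j\nabla_jW+\tilde O(h\|\pi'\|),\qquad \mu_j=\frac{(\psi'\sigma)(\varepsilon_{s_j})}{w\sqrt\tau}\asymp\tau^{-1/2}.\tag{6.10}$$

The range of $Z$ has length at least $c/\ell$. By Markov's inequality for polynomials, it contains an interval of length $c/\ell$ on which $|\pi'|\succeq\|\pi'\|$. Crossing that interval takes time at least $c\tau/\ell^4\ge\tau^2$. It follows from (6.10) that
$$\sum_j(\nabla_j\pi(\hat Z))^2\succeq\|\pi'\|^2 .\tag{6.11}$$

There are at most $1/h$ groups, so (6.9) and (6.10) give
$$\sum_je_j\nabla_j\pi(\hat Z)=\sum_j\bar e_j\pi'(Z_{s_j})\mu_j\nabla_jW+\tilde O(h^\beta\|\pi'\|).$$
Take $\pi'$ to be a monomial. Multiply the $j$th term on the right by the indicator that the block is regular, $|\varepsilon_a|<A$ and $|\varepsilon_{s_j}-\varepsilon_a|\le C\ell\sqrt\tau$. This changes nothing on the event under consideration.

Reversing the signs of the increments of $W$ after $s_j$ leaves $\bar e_j$ unchanged and reverses $\nabla_jW$. The terms are therefore martingale differences, and their second moments are $\preceq h^{2\beta+1}$. Apply Chebyshev's inequality and a union bound over the $O(n^\eta)$ blocks and the monomials. With high probability, for all $\pi$,
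$$\Big|\sum_je_j\nabla_j\pi(\hat Z)\Big|\preceq h^\beta\|\pi'\| .\tag{6.12}$$

Now let $\pi$ be the fitted polynomial minus $\chi_0$. By the normal equations, the sums in (6.11) and (6.12) are equal. Hence $\|\pi'\|\preceq h^\beta$. Together with $\varepsilon_s-\chi_0(\hat Z_s)=\tilde O(h^\beta)$, this proves the lemma. ∎

**Lemma 6.4.** *Let $D_0=\lceil k+2\beta\rceil$ and let $S$ be large. With high probability, for every window $[a,a+H)$ and every bivariate polynomial $\pi$ of degree at most $D_0$, all coefficients of $\pi$ are*
$$\tilde O\Big(\max_{s\text{ site}}\Big|\pi\Big(\frac{s-a}H,\frac{W_s-W_a}{\sqrt H}\Big)\Big|\Big).$$

*Proof.* A nonzero $\pi$ vanishes identically on at most $D_0$ vertical lines. Among any $D_0+1$ abscissae we can therefore choose one, and an ordinate, at which $\pi$ is nonzero. Repeating this reduces the dimension of the space of polynomials vanishing at the chosen points. So there is $S_0=S_0(D_0)$ such that, for any $S_0$ distinct abscissae and suitable ordinates, the evaluation matrix $X$ has full column rank.

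Divide the sites into disjoint groups of $S_0$ consecutive sites, and centre each group at its first point. For each group, $\det X^TX$ is a nonzero polynomial in Gaussian increments. Different groups are independent.

A polynomial $Q\neq0$ of degree $d$ in a standard Gaussian vector satisfies $P(|Q|\le u(\mathbb EQ^2)^{1/2})\le Cd\,u^{1/d}$ [Carbery and Wright (2001)]. Hence $\det X^TX<n^{-\eta}$ has probability at most $Cn^{-\eta/d}$, where $d$ depends only on $D_0$.

If $S$ is large, then with high probability every window contains a group with $\det X^TX\ge n^{-\eta}$. On $\Omega_n$ the entries of $X$ are $\tilde O(1)$, so its smallest singular value is $\succeq1$. Undoing the centring costs another factor $\tilde O(1)$. ∎

By (6.4) and Lemma 6.3, the pair $(f,\log\bar\sigma^2)$ satisfies (C1) and (C2) with high probability. Let $(\hat f,\hat\psi)$ be any pair satisfying the requirements of Section 4.4, and put $g=f-\hat f$.

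*Step 1: global accuracy of $\hat\psi$.* In each run choose a regular block $B=[a,a+\tau)$ satisfying the bound in (C2). The oscillation of $g$ over its calibration sites is $\preceq h^\beta$. Put
$$g_B=g(a),\qquad u_B=\hat\psi(\cdot+g_B)-\psi .$$
By (C1) and (6.4), $|u_B(\varepsilon_s)|\preceq h^\beta$ at these sites.

We can choose $D$ of these values $\varepsilon_s$ with separation at least $c\sqrt\tau/\log n$. Lagrange interpolation with remainder gives, for $|y-\varepsilon_a|\le\rho^2\sqrt\tau$,
$$|u_B(y)|\preceq\rho^{2D}h^\beta+(\rho^2\sqrt\tau)^D\preceq h^\beta .\tag{6.13}$$
Here we used $\rho^{2D}\le Cn^{8\eta}$ and $(\rho^2\sqrt\tau)^D\le1/n$.

During two adjacent runs the error moves by at most $C\rho^{3/2}\sqrt\tau\log n=o(\rho^2\sqrt\tau)$. Their chosen blocks $B,B'$ satisfy $|g_B-g_{B'}|\le C\rho^3\tau=o(\sqrt\tau)$. Take $y$ within $C\sqrt\tau$ of $\varepsilon_a$ and at distance at least $\sqrt\tau$ from $\mathcal Z$. Then
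$$\begin{aligned}c\tau^{k/2}|g_B-g_{B'}|&\le|\psi(y+g_B-g_{B'})-\psi(y)|\\&=|u_B(y)-u_{B'}(y+g_B-g_{B'})|\preceq h^\beta .\end{aligned}$$
There are at most $1/\tau$ runs, so all $g_B$ agree with one constant $c'$ up to $\tilde O(h^\beta)$.

Replace $g$ by $g-c'$ and $\hat\psi$ by $\hat\psi(\cdot+c')$, and put $u=\hat\psi-\psi$. By (6.13), $|u|\preceq h^\beta$ on the $\sqrt\tau$-neighbourhood $U$ of the range of $\varepsilon$. Interpolation on intervals of length $\sqrt\tau$ also bounds the derivatives of $u$. We obtain
$$\|g\|_\infty\le C\rho^3\tau=o(\sqrt\tau),\qquad \max_{0\le i\le k}\ \sup_U|u^{(i)}|\preceq h^\beta .\tag{6.14}$$

Write $y_s=\varepsilon_s+g(s)$. At the sites of a maximal window $I$, condition (C1), (6.4) and Lemma 6.1(c) give
$$|\hat\psi(y_s)-\psi(\varepsilon_s)|\preceq w_I|I|^\beta .\tag{6.15}$$

*Step 2: accuracy near a critical point.* With high probability, each $z\in\mathcal Z$ either has distance at least $1/\log n$ from the range of $\varepsilon$, or is visited at a time in $(H_{l^*},1)$. Consider the second case. Let $I_z=[a,a+H_z)$ be the maximal window containing such a time, so that $a>0$. Put
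$$\xi=\sqrt{H_z},\qquad j=k_z .$$

First,
$$\xi\preceq d_I\quad\text{for every maximal window }I\text{ with }z_I=z.\tag{6.16}$$
This is clear if $|I|\ge H_z$. Otherwise the levels $l'$ of $I$ and $l$ of $I_z$ satisfy $l'<l$, and Lemma 6.1 gives
$$\xi^j\le w_{I_z}\preceq x_l^k\le x_{l'}^k\preceq d_I^j .$$

Next we bound $u$ near $z$. Since $d_{I_z}\preceq\xi$, inequality (6.15) gives $|\hat\psi(y_s)-\psi(z)|\preceq\xi^{j+1}$ at the sites of $I_z$. The values $y_s$ span an interval of length $\preceq\xi$, and $j+1$ of them have separation $\succeq\xi$. As $|\hat\psi^{(j+1)}|\le\log n$, interpolation shows that $|\hat\psi'|\preceq\xi^j$ within distance $\xi$ of this interval.

Let $g_0$ be the Taylor polynomial of $g$ at $a$ of degree $p$, and put
$$\Phi(t,y)=\hat\psi(y+g_0(t))-\psi(y).$$
By (6.15) and the bound on $\hat\psi'$, we have $|\Phi(s,\varepsilon_s)|\preceq\xi^jH_z^\beta$ at all sites of $I_z$.

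Expand $(t,x)\mapsto\Phi(t,G(x))$ at $(a,W_a)$ to degree $D_0$. The remainder at the sites is $\preceq\xi^{D_0+1}\le\xi^jH_z^\beta$. Lemma 6.4 and the chain rule give
$$|\hat\psi^{(i)}(y_a)-\psi^{(i)}(\varepsilon_a)|=|\partial_y^i\Phi(a,\varepsilon_a)|\preceq\xi^{j-i}H_z^\beta,\qquad 0\le i\le j.\tag{6.17}$$

Take $i=j$. By (6.14), $h\le H_z$ and $\psi^{(j+1)}(z)\ne0$, we get $|g(a)|\preceq H_z^\beta$. Substituting this in (6.17) gives $|u^{(i)}(y_a)|\preceq\xi^{j-i}H_z^\beta$ for $i<j$. Taylor's formula, with (6.14) for the remainder, now yields
$$|u(y)|\preceq H_z^\beta\xi\,(|y-z|+\xi)^{j-1}+h^\beta(|y-z|+\xi)^j,\qquad y\in U.\tag{6.18}$$

*Step 3: the loss.* Let $I$ be maximal, of length $H$, and let $z=z_I$. If $z$ is not visited, then $w_I\succeq1$. By (6.14) and (6.15), Lemma 6.2 applies with $\lambda\preceq H^\beta$.

If $z$ is visited, then (6.15) and (6.18) imply, at the sites of $I$,
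$$|y_s-z|^{j+1}\le C|\psi(y_s)-\psi(z)|\preceq d_I^{j+1}+\xi(|y_s-z|+\xi)^j .$$
In view of (6.16), this gives $|y_s-z|\preceq d_I$. Using (6.15) and (6.18) once more, we may apply Lemma 6.2 with
$$\lambda\preceq H^\beta+H_z^\beta\xi/d_I .$$

In both cases $\lambda\preceq H_{l^*}$. Since $\gamma\le3/5$, we have $H\ge H_0\ge H_{l^*}^{1+\gamma/2}\ge H_{l^*}^{13/10}$. For small $\eta$ this excludes the alternative $\sqrt H\preceq\lambda$. Hence $\sup_I|g|\preceq H^\beta+\lambda$.

By Lemma 6.1(a) and (6.16), $d_I\succeq|\varepsilon_t-z|+\sqrt{H_z}$ for $t\in I$ when $z$ is visited. Summing over the maximal windows gives
$$\|g\|_2^2\preceq\sum_{I\text{ maximal}}|I|^{2\beta+1}+\sum_{z\text{ visited}}H_z^{2\beta+1}\int_0^1\frac{dt}{(|\varepsilon_t-z|+\sqrt{H_z})^2}.$$

With high probability the first sum is $\preceq\mathcal R$, by (6.5). Brownian local time is almost surely bounded in the space variable, so with high probability each integral is $\preceq H_z^{-1/2}$. If $I_z$ has level $l$, its contribution is therefore
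$$\preceq H_l^{2\beta+1/2}\le x_lH_l^{2\beta}\le\mathcal R .$$
By (4.1), $\|g\|_2^2\le n^{C'\eta}r_n(\kappa)$ with high probability, where $C'$ depends only on $\beta$ and $k$. Choose $\eta<\delta/C'$. The designs and estimators do not depend on $A$, so letting $A\to\infty$ completes the proof. ∎
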